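# Balanced Parameterizations for Signed Root Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance sampler based on the signed root log-likelihood ratio treats the parameters one at a time, and so depends on how they are listed. We determine the effect of this choice, and of linear reparameterization generally, for log-concave posterior densities that satisfy local bounds on third and fourth derivatives. Outside a tail event of negligible probability, the variance of the weights is governed by the length of one explicit vector. All but one of its components can always be removed by a rotation, found by solving $d-1$ cubic equations. With $d$ parameters, $n$ observations, derivatives of the usual orders and $d=o(n^{2/3})$, the unadjusted sampler then has relative variance $O(n^{-1}+d^3n^{-2})$. In normal linear regression there are linear coordinates in which every ordering fails for $n^{1/2}\ll d\ll n^{2/3}$, and no parameterization, linear or not, succeeds for $d\gg n^{2/3}$. The results also apply to logistic regression, under design conditions, and to Gaussian graphical models. For the complete graph the rotated sampler is accurate for $d=o(n)$, which is again best possible.

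**Keywords:** Bayesian computation; Critical dimension; Importance sampling; Reparameterization; Signed root log-likelihood ratio

## 1 Introduction

A log-likelihood ratio in $d$ parameters can be written as a sum of $d$ squares by profiling out the parameters in turn. The resulting signed roots have a posterior distribution that is close to normal (Bickel and Ghosh, 1990; Sweeting, 1995, 1996). Kharroubi and Sweeting (2010) turned this into a simulation method, in which the signed roots are drawn from the standard normal distribution, transformed back and reweighted. They observed that the method is invariant under triangular changes of parameter, and they recommended it for models of moderate dimension.

Triangular invariance leaves a great deal undetermined. A different ordering of the parameters, or a different set of linear combinations, gives a different sampler. It is natural to ask how much the choice matters and which choice is best. The question does not arise for the normal approximation or for the radial implicit sampler analysed by Goodman *et al.* (2016), both of which are affine invariant. It has been raised for fitted triangular transport maps, where orderings are sought that make the map sparse (Baptista *et al.*, 2020). We know of no treatment of it for signed roots.

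Much is known about related approximations in growing dimension. A scalar signed root has a bias that grows with the number of nuisance parameters, and the standard remedy is to adjust the root (Pierce and Peters, 1992; DiCiccio *et al.*, 2015; Tang and Reid, 2020). With sample size $n$, the normal approximation to a posterior distribution requires $d=o(n^{1/2})$ in general (Kasprzak *et al.*, 2022; Katsevich, 2023). The chi-squared approximation to the likelihood ratio in exponential families holds for $d=o(n^{2/3})$ (Portnoy, 1988; see also He *et al.*, 2021). Katsevich and Katsevich (2026) construct polynomial maps from $2L+1$ derivatives at the mode, with total variation error $O(d^{L+1}/n^L)$ under operator norm bounds up to order $2L+2$. Their third-derivative map is thus guaranteed for $d=o(n^{1/2})$, their fifth-derivative map for $d=o(n^{2/3})$, and higher orders go further.

In this paper we show that the leading bias of the signed roots can be rotated away, with no adjustment to the sampler. The reason is that the leading bias of each root is an odd function of the direction assigned to it, and so vanishes somewhere on every circle of directions. For log-concave posteriors with derivatives of the usual orders, the rotation uses only third derivatives at the mode and gives an accurate sampler for $d=o(n^{2/3})$. A poor ordering in that range can require a number of draws exponential in $d^2/n$. Our regularity condition is weaker than a fourth-order operator norm bound. It allows us to treat Gaussian graphical models on any graph with $o(n^{1/2})$ vertices. For the complete graph this is the whole range $d=o(n)$, which the bound $d^{L+1}/n^L$ does not cover for any fixed $L$.

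In §2 we obtain the variance of the weights in an arbitrary linear parameterization. In §3 we construct the rotation, compare it with a random one and give a lower bound that holds in every parameterization. Three examples are followed throughout. Section 4 discusses the scope of the results, and proofs are in Appendices A–E.

## 2 Importance weights in an arbitrary frame

We describe the family of samplers in §2.1 and state our regularity condition in §2.2. The approximation to the variance of the weights is given in §2.3.

### 2.1 Signed roots and frames

Let the posterior density be $p(\theta)=c^{-1}L(\theta)$ on an open convex set $\Omega\subset\mathcal R^d$. Thus the prior is either flat or has been absorbed into $L$, an option noted by Kharroubi and Sweeting (2010, §2.2). We assume throughout that $l=\log L$ is four times continuously differentiable, with negative definite Hessian and compact upper level sets. Let $\hat\theta$ be its maximizer and $J=-l''(\hat\theta)$, and put
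$$x=J^{1/2}(\theta-\hat\theta),\qquad V(x)=l(\hat\theta)-l(\theta),\qquad H(x)=\nabla^2V(x),\qquad T=D^3V(0).$$
We regard all densities as densities of $x$. Euclidean length is denoted by $|\cdot|$ and operator norm by $\|\cdot\|$, and $Z$ is a standard normal vector in $\mathcal R^d$.

A *frame* is an ordered orthonormal basis $e_1,\ldots,e_d$. Write $x^i=e_i\cdot x$ and $T_{ijk}=T[e_i,e_j,e_k]$. Let $E_i$ be the span of $e_{i+1},\ldots,e_d$, let $P_i(x)$ minimize $V$ over $x+E_i$, and set $V_i(x)=V(P_i(x))$. The signed roots are
$$r^i(x)=\operatorname{sign}\{x^i-e_i\cdot P_{i-1}(x)\}\,[2\{V_i(x)-V_{i-1}(x)\}]^{1/2},\qquad i=1,\ldots,d .$$
The map $r$ is a triangular bijection onto $\mathcal R^d$, and $|r|^2=2V$. The sampler draws a standard normal vector $R$ and solves $r(x)=R$. If $g$ is the resulting density then
$$\frac{p(x)}{g(x)}\propto e^{\psi(x)},\qquad \psi=\sum_{i=1}^d\psi_i,\qquad \psi_i=\log\frac{r^i}{\partial V_i/\partial x^i}. \tag{1}$$
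By Gram–Schmidt orthogonalization and triangular invariance, every ordered linear parameterization gives the same sampler as some frame. In particular this covers all reorderings of $\theta$.

We show in Appendix B that the vector $a=\nabla\psi(0)$ has components
$$a_k=a\cdot e_k=-\frac13T_{kkk}-\frac12\sum_{i>k}T_{kii}. \tag{2}$$
The two terms correspond to the familiar information and nuisance parameter adjustments to a scalar signed root. What is of interest here is their joint dependence on the frame.

### 2.2 A regularity condition

Given $0<\omega<d^{-1/4}$, define
$$\Delta=d^{1/2}\omega^2,\qquad \epsilon=d^{-1/4}\omega,\qquad \rho=10\{d+\log(1/\Delta)\}^{1/2},\qquad \tau=e^{-4d}\Delta^4 .$$

CONDITION R. *The ball $|x|\le2\rho$ lies in the parameter space. There is a seminorm $N$ with $E\{N(Z)^2\}\le\omega^2$ such that, on this ball, for all $u,u'$ and all unit vectors $v,w$,*
$$|D^3V(x)[u,v,w]|\le\min\{\epsilon|u|,N(u)\},\qquad |D^4V(x)[u,u',v,w]|\le N(u)N(u').$$

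The quantity $\Delta$ will be our error term. The dependence of this error on the frame enters through
$$K=1+\frac1{d^{1/2}\omega}\sum_{i=1}^d\{N(e_i)+N(e_i)^2/\epsilon\}. \tag{3}$$

We say that the derivatives have the *usual orders* if, for some constant $C_1$,
$$\|D^3V(x)\|\le C_1n^{-1/2},\qquad \|D^4V(x)\|\le C_1^2n^{-1}\qquad\text{for }|x|\le n^{1/2}/C_1. \tag{4}$$
If $d^{3/2}/n$ is small, Condition R then holds with $N(u)=C_1n^{-1/2}|u|$ and $\Delta=C_1^2d^{3/2}/n$, and $K\le3$ in every frame.

The following examples are verified in Appendix E. In each we take a flat prior and assume that $\hat\theta$ exists and is unique, and Condition R is asserted when the stated $\Delta$ is sufficiently small. We write $\nu=(2/n)^{1/2}$.

EXAMPLE 1. *Normal linear regression*

Consider $n$ observations with design matrix $X$, coefficients $\beta\in\mathcal R^{d-1}$, $d\ge2$, and unknown variance $\sigma^2$. Take $\theta=(\sigma^{-2},\sigma^{-2}\beta)$, the canonical parameter. In the standardized linear coordinates
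$$\xi=\nu^{-1}(\hat\sigma^2/\sigma^2-1),\qquad \zeta=\hat\sigma\sigma^{-2}(X^TX)^{1/2}(\beta-\hat\beta)$$
we have
$$V=\nu^{-2}\{\nu\xi-\log(1+\nu\xi)\}+\frac{|\zeta|^2}{2(1+\nu\xi)}. \tag{5}$$
Here (4) holds with an absolute constant.

EXAMPLE 2. *Logistic regression*

Let $z_1,\ldots,z_n$ be the covariate vectors multiplied by $J^{-1/2}$. Suppose that, for some $C_1\ge1$ and all unit vectors $v$,
$$\sum_j(z_j\cdot v)^2\le C_1,\qquad \sum_j|z_j\cdot v|^3\le C_1n^{-1/2},\qquad \max_j|z_j|^2\le C_1d/n. \tag{6}$$
Then Condition R holds with $\Delta$ of order $d^{3/2}n^{-1}\log n$. For standard normal covariates, (6) holds with high probability when $\log n\le d\le n^{2/3}$ and the eigenvalues of $J/n$ are bounded away from zero; see the moment bounds in Katsevich (2023, §3.2). The corresponding fourth moment bound gives (4) only for $d=O(n^{1/2})$.

EXAMPLE 3. *Gaussian graphical models*

Consider $n$ centred normal vectors of length $q$ whose precision matrix $\Theta$ lies in a given $d$-dimensional linear space of symmetric matrices. Write $\Theta=\hat\Theta^{1/2}(I+\nu x)\hat\Theta^{1/2}$. Then $x$ ranges over an open subset of a linear space of matrices, which we equip with the Frobenius norm, and
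$$V(x)=\nu^{-2}\{\nu\operatorname{tr}x-\log\det(I+\nu x)\}. \tag{7}$$
Condition R holds with $\Delta$ of order $qd^{1/2}/n$, whatever the linear space. Absorbing a conjugate prior leaves the form (7) unchanged.

### 2.3 The variance of the weights

Since nothing beyond concavity is assumed about the tails, we measure variance on the set
$$S=\{x:V(x)\le\rho^2/2\}=\{x:|r(x)|\le\rho\}.$$
For small $\Delta$ its complement has probability at most $\tau$ under both $p$ and $g$ (Appendix A). Let $p_S$ and $g_S$ be these densities conditioned on $S$, and define
$$Q=\int\frac{p_S^2}{g_S}-1,\qquad A=\int(p_Sg_S)^{1/2}.$$
Thus $Q$ is the relative variance of the weights among draws with $|R|\le\rho$, and $A$ is the Hellinger affinity. Below, $c_0$ and $C$ denote positive absolute constants, and the value of $C$ may change between occurrences.

THEOREM 1. *Suppose that Condition R holds and that $\Gamma=K\Delta\le c_0$. Then each of $\log(1+Q)$ and $-8\log A$ differs from $|a|^2$ by at most*
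$$C(\Gamma^2+\Gamma|a|+\Gamma^{1/3}|a|^2).$$

The truncation need not be carried out in practice. Let $\hat c$ be the ordinary importance sampling estimator of $c$ from $m$ independent draws from $g$, so that $\hat c/c$ is the sample mean of $p/g$.

COROLLARY 1. *Under the conditions of Theorem 1, the total variation distance between $p$ and $g$ is at most $\frac12Q^{1/2}+2\tau$, and*
$$E|\hat c/c-1|\le\{2(Q+\tau)/m\}^{1/2}+2\tau,\qquad \operatorname{pr}(\hat c>c/2)\le2m^{1/2}A+4\tau .$$

Consider a sequence of problems with $\Gamma\to0$. If $|a|\to0$ then a single draw estimates $c$ with vanishing relative error. If $|a|\to\infty$ then, even with $\exp(|a|^2/5)$ draws, $\hat c\le c/2$ with probability tending to one. Antithetic sampling does not repair the variance, since averaging two nonnegative weights can at most halve their second moment.

EXAMPLE 1. *Normal linear regression (continued)*

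Let $v_k$ be the cosine of the angle between $e_k$ and the $\xi$ axis. Then
$$a_k=\nu v_k\left(\frac{d-k}2+\vartheta_k\right),\qquad \vartheta_k=1-\frac{v_k^2}3-\frac12\sum_{i>k}v_i^2\in[\tfrac12,1]. \tag{8}$$
Listing $\sigma^{-2}$ first gives $|a|^2\sim d^2/(2n)$ as $d\to\infty$, whereas the order $(\zeta,\xi)$ gives $|a|^2=8/(9n)$. For $d=n^{0.6}$, the first sampler needs more than $\exp(n^{0.2}/11)$ draws, while the second has $Q=O(n^{-0.2})$.

Reordering is not always enough. If the coordinates we are given form a frame with every $v_k=d^{-1/2}$, then all $d!$ orderings have $|a|^2\sim d^2/(6n)$.

## 3 Choice of frame

We construct a good frame for an arbitrary model in §3.1. In §3.2 we find what happens in a typical frame, and in §3.3 we identify an obstruction that no parameterization can remove.

### 3.1 Balanced frames

Call a frame *balanced* if $a_1=\cdots=a_{d-1}=0$. Suppose that $e_1,\ldots,e_{k-1}$ have been chosen. Their orthogonal complement $E_{k-1}$ is then known, and so is the vector
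$$b_k=\sum_{i\ge k}T[e_i,e_i,\cdot\,],$$
because this sum is the same for every orthonormal basis of $E_{k-1}$. From (2), $a_k=f_k(e_k)$, where
$$f_k(u)=\tfrac16T[u,u,u]-\tfrac12(b_k\cdot u)|u|^2. \tag{9}$$
Hence $a_k$ does not depend on the later choices. Moreover $f_k$ is a homogeneous cubic, so it has a zero on every unit circle centred at the origin. This gives the following algorithm.

1. Compute $b_1$, using any orthonormal basis.
2. For $k=1,\ldots,d-1$, draw a uniformly distributed plane through the origin in $E_{k-1}$, and take $e_k$ to be a unit vector in this plane with $f_k(e_k)=0$. Set $b_{k+1}=b_k-T[e_k,e_k,\cdot\,]$.
3. Take $e_d$ to be a unit vector orthogonal to $e_1,\ldots,e_{d-1}$.

Each pass through step 2 solves one cubic equation in one unknown. In all, at most $4d$ vectors $T[u,u,\cdot\,]$ are needed, each a second directional derivative of the score at $\hat\theta$. The frame is computed once, before any sampling. The argument resembles the classical reduction of a traceless matrix to one with zero diagonal (Fillmore, 1969).

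THEOREM 2. *The algorithm always produces a balanced frame, for which $|a|\le\|T\|/3$. Under Condition R this frame has $E(K)\le8$. Consequently, if $0<\alpha<1$ and $\Delta\le c_0\alpha/8$, then with probability at least $1-\alpha$,*
$$Q\le C(\|T\|^2+\Delta^2/\alpha^2).$$

Randomness is used only to control $K$. Under (4), with $d^{3/2}/n$ small, any planes may be used and every balanced frame satisfies
$$Q=O\!\left(\frac1n+\frac{d^3}{n^2}\right). \tag{10}$$
The coefficient of $n^{-1}$ is free of $d$. For comparison, in fixed dimension the normal importance function has leading relative variance $\frac14|b_1|^2+\frac16\sum T_{ijk}^2$ (Goodman *et al.*, 2016), which under (4) can be of order $d^2/n$.

EXAMPLES 2 AND 3 *(continued)*

For logistic regression under (6), the algorithm gives
$$Q=O_p\{n^{-1}+d^3n^{-2}(\log n)^2\}$$
whenever $d^{3/2}\log n=o(n)$. For a Gaussian graphical model it gives
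$$Q=O_p(n^{-1}+q^2d\,n^{-2})$$
whenever $qd^{1/2}=o(n)$. Since $d\le q^2$, the sampler is accurate on every graph with $q=o(n^{1/2})$ vertices, decomposable or not.

### 3.2 Random frames

One might hope that a random rotation would do as well. It does not. Write $b=b_1$, which does not depend on the frame.

THEOREM 3. *Consider a sequence of problems satisfying Condition R, with $d\to\infty$ and $\Delta\to0$. If the frame is uniformly distributed, then $\log(1+Q)$ and $-8\log A$ are both equal to*
$$\{1+o_p(1)\}\frac{|b|^2}{12}+o_p(1).$$

In Example 1, $|b|^2=2(d+1)^2/n$, so almost all frames fail for $n^{1/2}\ll d\ll n^{2/3}$. For the complete graph in Example 3, $d=q(q+1)/2$ and $|b|^2=2q(q+1)^2/n$, so almost all frames fail for $n^{2/3}\ll d\ll n$. In both ranges the frame of §3.1 gives $Q\to0$ in probability.

### 3.3 A lower bound for all parameterizations

Now allow any smooth reparameterization in which the signed root sampler is defined, keeping the function $L$ and the posterior distribution fixed. The likelihood ratio statistic $W=2V$ is unaffected, and under every such sampler it has exactly the $\chi^2_d$ distribution. The same is true of the implicit samplers that solve $2V(x)=|R|^2$ in other ways (Chorin and Tu, 2009; Goodman *et al.*, 2016). Define the posterior Bartlett excess
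$$B=E_p(W)-d .$$

THEOREM 4. *Let $g$ be any density under which $W\sim\chi^2_d$. If $B\ne0$, the total variation distance between $p$ and $g$ is at least $1-24d/B^2$. If Condition R holds with $\Delta\le c_0$, then*
$$Q^{1/2}\ge\frac{|B|}{2d^{1/2}}-\Delta^2 .$$

EXAMPLE 1. *Normal linear regression (continued)*

Here
$$B\ge\frac{d^2-1}{2(n+d+1)}. \tag{11}$$
If $d^3/n^2\to\infty$, the total variation distance therefore tends to one in every parameterization.

If instead $d^3/n^2$ is small, every parameterization has $Q$ at least a constant multiple of $d^3/n^2$. In every frame we also have $|a|^2\ge1/(2n)$ by (8), and $|a|^2\le2Q+C\Delta^2$ by Theorem 1. Combining these facts with (10),
$$\inf_{\text{frames}}Q\asymp\frac1n+\frac{d^3}{n^2}.$$
Thus neither term in (10) can be improved, and every balanced frame is optimal up to a constant factor.

EXAMPLE 3. *Gaussian graphical models (continued)*

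For the complete graph with $q\ge2$,
$$B\ge\frac{q(q-1)(2q+5)}{12(n+q+1)}. \tag{12}$$
For small $d/n$, every parameterization has $Q$ at least a constant multiple of $d^2/n^2$, which matches the second term of the bound in §3.1. If $d/n\to\infty$, the total variation distance tends to one in every parameterization.

## 4 Discussion

The choice of linear coordinates can decide whether signed root importance sampling needs one draw or exponentially many. Under Condition R, balancing the frame leaves only the third derivative in the last direction and an error of order $\Delta$. In normal regression and the complete graphical model, an error of that order is forced by the Bartlett excess, and nonlinear reparameterization cannot extend the range of dimensions. Theorem 4 does not apply to samplers that rescale or otherwise adjust the roots, since these change the distribution of $W$.

The marginal density formulae of Kharroubi and Sweeting (2010) place the parameter of interest first. One can prescribe $e_1$ accordingly and start the algorithm at $k=2$. Then $|a|^2\le a_1^2+\|T\|^2/9$, so that the first-order cost of this requirement is the single scalar $a_1$.

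Our results have some limitations. They require log-concavity, with the prior absorbed into $L$. The upper bounds concern the weights on $S$ and, through Corollary 1, the absolute error of the ordinary estimator; we make no claim about the untruncated variance. The constants have not been optimized, and numerical work is needed to assess the gain at small sample sizes. It would also be interesting to know whether balancing has a counterpart for the sampling distribution of the signed roots.

## Appendix A: Preliminary bounds

In Appendices A–C we assume Condition R with $\Delta\le c_0$, reducing $c_0$ when necessary. Put $\delta=2\epsilon\rho$. Since $d\epsilon^2=\Delta$, we have $\delta^2\le400\Delta\{1+\log(1/\Delta)\}$, and so $\delta\le\min(C\Delta^{1/3},1/100)$. Taylor's theorem gives
$$\|H(x)-I\|\le\delta,\qquad|\nabla V(x)-x|\le\tfrac12N(x)|x|\qquad(|x|\le2\rho). \tag{13}$$
The convex set $S$ therefore lies between the balls of radii $0.9\rho$ and $1.1\rho$.

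Convexity gives $V(x/2)\le V(x)/2$, whence $E_p(e^{V/2})\le2^d$. Also $V\ge\rho^2/9$ for $|x|>\rho/2$. By Markov's inequality,
$$\operatorname{pr}_p(|x|>\rho/2)\le2^de^{-\rho^2/18}\le e^{-\rho^2/25}=\tau. \tag{14}$$
The same argument applies to $Z$. Hence $S^c$ has probability at most $\tau$ under $p$, under $g$ and under the standard normal density $\gamma$.

For a unit vector $u$, choose a linear functional $\ell$ with $|\ell(\cdot)|\le N(\cdot)$ and $\ell(u)=N(u)$. Then $N(u)^2\le E\{\ell(Z)^2\}\le\omega^2$. Thus $N$ is $\omega$-Lipschitz, and Gaussian concentration gives $E\{N(Z)^4\}\le C\omega^4$.

From here to the end of Appendix C, expectations of functions of $x$ are under $p_S$ unless indicated. Put $\lambda=1/(1-\delta)\le2$. Since $H\ge\lambda^{-1}I$ on the convex set $S$, we have the logarithmic Sobolev and transportation inequalities (Bobkov and Ledoux, 2000): for a smooth positive density $f$ on $S$,
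$$\mathcal W_2(f,p_S)^2\le2\lambda\,\mathrm{KL}(f\,\|\,p_S)\le\lambda^2E_f|\nabla\log(f/p_S)|^2, \tag{15}$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. We use two consequences of the logarithmic Sobolev inequality, namely Herbst's bound and Theorem 2.1 of Bobkov and Götze (1999). For a Lipschitz function $F$,
$$\log Ee^{F-EF}\le\tfrac12\lambda\operatorname{Lip}(F)^2,\qquad Ee^{F-EF}\le Ee^{\lambda|\nabla F|^2}. \tag{16}$$
Applying such inequalities on a neighbourhood of the mode is an idea used by Kasprzak *et al.* (2022).

Let $\gamma_S$ be $\gamma$ conditioned on $S$. By (13), (15) and the Cauchy–Schwarz inequality,
$$\mathcal W_2(\gamma_S,p_S)^2\le CE\{N(Z)^2|Z|^2\}\le Cd\omega^2. \tag{17}$$

LEMMA 1. *If $|v|\le\rho/4$ then*
$$\left|\log Ee^{v\cdot(x-Ex)}-\tfrac12|v|^2\right|\le2\delta|v|^2+4\tau .$$

*Proof.* The upper bound follows from (16). Put $u=v/(1+\delta)$ and $S'=\{|x|\le\rho/2\}$, so that $S'\pm u\subset S$. Restrict the integrals $Ee^{\pm v\cdot x}$ to $S'\pm u$, translate, and apply the Cauchy–Schwarz inequality. Since $V(x+u)+V(x-u)\le2V(x)+(1+\delta)|u|^2$ on $S'$, this gives
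$$Ee^{v\cdot x}\,Ee^{-v\cdot x}\ge p_S(S')^2e^{2v\cdot u-(1+\delta)|u|^2}\ge(1-\tau)^2e^{|v|^2/(1+\delta)} .$$
Take logarithms and subtract the upper bound for $-v$. ∎

## Appendix B: Linearization of the log-weight

Let $\Pi_k$ be the orthogonal projection onto the span of $e_1,\ldots,e_k$. For a point $y$ and a vector $w$, let $U_k(y)w$ be the element of $w+E_k$ whose image under $H(y)$ is orthogonal to $E_k$. By the implicit function theorem, $DP_k(x)=U_k(P_k(x))$. If $U_k(y)w=\Pi_kw+\xi$ with $\xi\in E_k$, then $\xi\cdot H(y)\xi=-\xi\cdot\{H(y)-I\}\Pi_kw$. Hence
$$\|U_k(y)-\Pi_k\|\le2\|H(y)-I\|\qquad(y\in S). \tag{18}$$

Fix $i$, and put
$$u(y)=U_i(y)e_i,\qquad \kappa(y)=u(y)\cdot H(y)u(y)=\min_{w\in e_i+E_i}w\cdot H(y)w .$$
Then $\partial^2V_i/(\partial x^i)^2=\kappa(P_i(x))$. The minimum formula shows that $D\kappa(y)w=D^3V(y)[u,u,w]$ and that $|\kappa(y)-1|\le\|H(y)-I\|$ on $S$.

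For $0\le t\le1$ define
$$x_t=(1-t)P_{i-1}(x)+tx,\qquad y_t=P_i(x_t),\qquad \kappa_t(x)=\kappa(y_t),\qquad \Lambda_t=(1-t)\Pi_{i-1}+t\Pi_i .$$
Note that $y_0=P_{i-1}(x)$, and that $x\in S$ implies $x_t,y_t\in S$. With $s=x^i-e_i\cdot P_{i-1}(x)$, Taylor's theorem in the $i$th coordinate gives
$$\frac{\partial V_i}{\partial x^i}=s\int_0^1\kappa_t\,dt,\qquad (r^i)^2=s^2\int_0^12(1-t)\kappa_t\,dt .$$
Therefore $\psi_i=\frac12\log\int2(1-t)\kappa_t\,dt-\log\int\kappa_t\,dt$. This expression is twice continuously differentiable, including where $s=0$, and
$$\nabla\psi_i=\frac{\int(1-t)\nabla\kappa_t\,dt}{\int2(1-t)\kappa_t\,dt}-\frac{\int\nabla\kappa_t\,dt}{\int\kappa_t\,dt}. \tag{19}$$
At $x=0$ we have $\kappa_t=1$ and $\nabla\kappa_t=\Lambda_tT[e_i,e_i,\cdot\,]$, so
$$\nabla\psi_i(0)=-\left(\tfrac16\Pi_{i-1}+\tfrac13\Pi_i\right)T[e_i,e_i,\cdot\,].$$
Summing over $i$ gives (2). It also gives $|a|\le d\epsilon/2\le\rho/20$.

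Now write $\phi(x)=\psi(x)-a\cdot x$, and define
$$M(z)=\max_{0\le k\le d}N(\Pi_kz),\qquad G(x)=\inf_{z\in S}\{M(z)+\epsilon|x-z|\},\qquad G_1=\min(G,1).$$

LEMMA 2. *On $S$ we have $|\nabla\phi|\le C(Kd^{1/2}\omega G+d\epsilon G_1^2)$.*

*Proof.* We first locate the conditional minimizers. Let $x'\in S$ and $|z'|\le1.1\rho$, and write
$$P_k(x')-\Pi_kz'=\Pi_k(x'-z')+\xi,\qquad\xi\in E_k .$$
Let $\bar H$ be the average of $H$ over the segment from $\Pi_kz'$ to $P_k(x')$. Both $\nabla V(P_k(x'))$ and $\Pi_kz'$ are orthogonal to $\xi$, so
$$0=\xi\cdot\{\nabla V(\Pi_kz')-\Pi_kz'\}+\xi\cdot\bar H\Pi_k(x'-z')+\xi\cdot\bar H\xi .$$
It follows from (13) that
$$|P_k(x')-\Pi_kz'|\le C\{|x'-z'|+\rho N(\Pi_kz')\}. \tag{20}$$

Take $x,z\in S$ and put $\eta=M(z)+\epsilon|x-z|$. Apply (20) first with $(k,x',z')=(i-1,x,z)$, and then with $k=i$, $x'=x_t$ and $z'=(1-t)\Pi_{i-1}z+tz$. In the second case $\Pi_iz'=\Lambda_tz$. Since $N(\Lambda_tz)\le M(z)$ and $\rho\le1/\epsilon$, we obtain
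$$y_t=\Lambda_tz+y',\qquad N(\Lambda_tz)\le\eta,\qquad|y'|\le C\eta/\epsilon .$$

Integrate $D^3V$ and $D^4V$ along the segment from $0$ to $y_t$, and split the direction $y_t$ into these two parts. Condition R gives
$$\|H(y_t)-I\|\le N(\Lambda_tz)+\epsilon|y'|\le C\eta$$
and
$$|D^3V(y_t)[e_i,e_i,\cdot\,]-T[e_i,e_i,\cdot\,]|\le N(e_i)N(\Lambda_tz)+N(e_i)^2|y'|\le CN_i\eta,$$
where $N_i=N(e_i)+N(e_i)^2/\epsilon$. Taking the infimum over $z$ replaces $\eta$ by $G(x)$. In view of (13), the first bound then becomes $\|H(y_t)-I\|\le CG_1$.

The derivative of $y_t$ with respect to $x$ is $Dy_t=U_i(y_t)\{(1-t)U_{i-1}(y_0)+tI\}$. By (18),
$$\|Dy_t-\Lambda_t\|+|u(y_t)-e_i|+|\kappa_t-1|\le CG_1 .$$
Now $\nabla\kappa_t(x)\cdot w=D^3V(y_t)[u,u,(Dy_t)w]$. Expand this using $u=e_i+(u-e_i)$ and $Dy_t=\Lambda_t+(Dy_t-\Lambda_t)$, with $|w|=1$.

* The leading term, $D^3V(y_t)[e_i,e_i,\Lambda_tw]$, is within $CN_iG$ of $\nabla\kappa_t(0)\cdot w$.
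* Every other term containing an argument $e_i$ is at most $CN(e_i)G_1$.
* The terms containing $u-e_i$ twice are at most $C\epsilon G_1^2$.

Hence $|\nabla\kappa_t(x)-\nabla\kappa_t(0)|\le C(N_iG+\epsilon G_1^2)$. The denominators in (19) are within $\min(\delta,CG_1)$ of one, and $|\nabla\kappa_t(0)|\le N(e_i)$. The same bound therefore holds for $|\nabla\psi_i(x)-\nabla\psi_i(0)|$. Sum over $i$ and use (3). ∎

LEMMA 3. *There is an absolute constant $C_2$ such that $\log Ee^{s(\phi-E\phi)}\le Cs^2\Gamma^2$ for $|s|\le1/(C_2\Gamma)$.*

*Proof.* The sequence $N(\Pi_kZ)$ is a nonnegative submartingale, so Doob's inequality gives $E\{M(Z)^2\}\le4\omega^2$. The function $G$ is $\epsilon$-Lipschitz and $G\le M$ on $S$. By (17) and $d^{1/2}\epsilon\le1$,
$$EG\le E_{\gamma_S}M+\epsilon\,\mathcal W_2(\gamma_S,p_S)\le C\omega .$$

Put $Y=(G-EG)_+/\epsilon$. By (16), $\operatorname{pr}(Y>y)\le e^{-y^2/4}$, so that $Ee^{Y^2/8}\le2$. We have $G\le C\omega+\epsilon Y$ and $G_1^2\le C\omega^2+2\epsilon Y$. Each of $d^{1/2}\omega^2$, $d^{1/2}\omega\epsilon$, $d\epsilon\omega^2$ and $d\epsilon^2$ is at most $\Delta$. Lemma 2 therefore gives
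$$|\nabla\phi|\le C\Gamma(1+Y).$$
Apply the second inequality in (16) to $s\phi$. The result follows because, by Jensen's inequality, $Ee^{\varrho Y^2}\le2^{8\varrho}$ for $0\le\varrho\le1/8$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\mathcal K(s)=\log Ee^{s(\psi-E\psi)}$. By (1), $g_S=p_Se^{-\psi}/Ee^{-\psi}$, so
$$\log(1+Q)=\mathcal K(1)+\mathcal K(-1),\qquad\log A=\mathcal K(-\tfrac12)-\tfrac12\mathcal K(-1). \tag{21}$$
Fix $|s|\le1$ and $C_2\Gamma\le\alpha\le1/2$. Put $F=sa\cdot(x-Ex)$ and $F'=s(\phi-E\phi)$. Hölder's inequality gives
$$\mathcal K(s)\le(1-\alpha)\log Ee^{F/(1-\alpha)}+\alpha\log Ee^{F'/\alpha}$$
and
$$\log Ee^{(1-\alpha)F}\le(1-\alpha)\mathcal K(s)+\alpha\log Ee^{-(1-\alpha)F'/\alpha}.$$
Lemma 1 applies to the terms in $F$, since $2|a|\le\rho/10$. Lemma 3 applies to the terms in $F'$. As $\tau\le\Gamma^2$, we obtain
$$|\mathcal K(s)-\tfrac12s^2|a|^2|\le C\{(\alpha+\delta)|a|^2+\Gamma^2/\alpha\}.$$
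Choose $\alpha=1/2$ if $|a|\le2\Gamma$, and $\alpha=\max(\Gamma/|a|,C_2\Gamma)$ otherwise. Since $\delta\le C\Gamma^{1/3}$, the right side is at most $C(\Gamma^2+\Gamma|a|+\Gamma^{1/3}|a|^2)$. Substitution in (21) completes the proof. ∎

*Proof of Corollary 1.* The total variation distance between $p_S$ and $g_S$ is at most $\frac12Q^{1/2}$, and each conditioning changes a distribution by at most $\tau$.

Write $\hat c/c=\bar w_1+\bar w_2$, where $\bar w_1$ and $\bar w_2$ are the sample means of $(p/g)1_S$ and $(p/g)1_{S^c}$. Then $E\bar w_2=p(S^c)\le\tau$, $E\bar w_1=p(S)$ and
$$m\operatorname{var}(\bar w_1)=p(S)^2\left\{\frac{1+Q}{g(S)}-1\right\}\le2(Q+\tau).$$
This proves the bound on the absolute error. Subadditivity of the square root gives
$$E(\bar w_1^{1/2})\le m^{1/2}\int_S(pg)^{1/2}\le m^{1/2}A .$$
By Markov's inequality, $\operatorname{pr}(\bar w_1>\frac14)+\operatorname{pr}(\bar w_2>\frac14)\le2m^{1/2}A+4\tau$. ∎

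## Appendix D: Proofs of Theorems 2–4

*Proof of Theorem 2.* The frame is balanced by (9), and $a_d=-T_{ddd}/3$.

Let $\Pi$ be the orthogonal projection onto a fixed subspace of dimension $j$, and let $v$ be a uniform unit vector in that subspace. Independence of the length and direction of $\Pi Z$, together with Jensen's inequality, gives
$$jE\{N(v)^2\}=E\{N(\Pi Z)^2\}\le\omega^2. \tag{22}$$
Condition on $e_1,\ldots,e_{k-1}$, with $k<d$. The plane at step $k$ is spanned by an orthonormal pair $v,v'$, each uniform in $E_{k-1}$. Whichever root is selected, $N(e_k)^2\le N(v)^2+N(v')^2$. Thus
$$E\{N(e_k)^2\}\le\frac{2\omega^2}{d-k+1},$$
and this also holds for $k=d$ by (22). It follows that
$$E(K)\le1+2\sqrt2+2d^{-1/4}(1+\log d)\le8 .$$
With probability at least $1-\alpha$ we have $K\le8/\alpha$. On this event Theorem 1 gives $\log(1+Q)\le C(\|T\|^2+\Delta^2/\alpha^2)$. The right side is bounded by an absolute constant, so the same bound holds for $Q$ after increasing $C$. ∎

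*Proof of Theorem 3.* By (22), $E(K)\le8$, so $\Gamma=o_p(1)$. It remains to find $|a|$.

Condition on $e_k$ and on the unordered set of the other frame vectors. Then $\sum_{i>k}T_{kii}$ is the total of a sample of size $d-k$ drawn without replacement from $\{T_{kii}:i\ne k\}$. Its mean is
$$\frac{d-k}{d-1}(b\cdot e_k-T_{kkk}),$$
and its variance is at most $\sum_iT_{kii}^2$. In any frame,
$$\sum_{i,k}T_{kii}^2=\sum_i|T[e_i,e_i,\cdot\,]|^2\le d\epsilon^2=\Delta .$$
Hence, by (2),
$$E\sum_k\left\{a_k+\frac{d-k}{2(d-1)}\,b\cdot e_k\right\}^2\le C\Delta\to0 .$$
The vector with components $b\cdot e_k$ is distributed as $|b|Z/|Z|$. By the weak law of large numbers,
$$\sum_k\frac{(d-k)^2}{4(d-1)^2}\frac{(Z^k)^2}{|Z|^2}\to\frac1{12}$$
in probability. Thus $|a|=\{12^{-1/2}+o_p(1)\}|b|+o_p(1)$, and Theorem 1 gives the result. ∎

*Proof of Theorem 4.* Any log-concave density $p$ on $\mathcal R^d$ satisfies $\operatorname{var}_p(\log p)\le d$ (Fradelizi *et al.*, 2016). Hence $\operatorname{var}_p(W)\le4d$, while $\operatorname{var}_g(W)=2d$. By Chebyshev's inequality, the event $|W-d|<|B|/2$ has probability at least $1-8d/B^2$ under $g$ and at most $16d/B^2$ under $p$. This proves the first assertion.

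For the second, $g(S^c)=\operatorname{pr}(\chi^2_d>\rho^2)\le\tau$. Conditioning on an event of probability at least $1-\tau\ge1/2$ changes a mean by at most $(2\tau)^{1/2}$ standard deviations. Therefore
$$|E_{p_S}W-E_{g_S}W|\ge|B|-5(d\tau)^{1/2},\qquad\operatorname{var}_{g_S}(W)\le4d .$$
By the Cauchy–Schwarz inequality, the difference of means is at most $\{Q\operatorname{var}_{g_S}(W)\}^{1/2}$. The result follows since $\frac52\tau^{1/2}\le\Delta^2$. ∎

## Appendix E: Details for the examples

*Example 1.* The function (5) has the form $\nu^{-2}F(\nu x)$. The third and fourth derivatives of $F$ have operator norms bounded on the ball of radius $1/2$, uniformly in $d$. This gives (4). If $v$ is the unit vector along the $\xi$ axis, the cubic terms of (5) give
$$T[u,u,u]=\nu\{(v\cdot u)^3-3(v\cdot u)|u|^2\}.$$
Hence $T_{kkk}=\nu(v_k^3-3v_k)$ and $T_{kii}=\nu v_k(v_i^2-1)$ for $i\ne k$. These yield (8) and $b=-\nu(d+1)v$.

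Let $\mathcal U_j\sim\chi^2_{n+j}/n$. From the inequalities
$$E\log\mathcal U_j\le\log(1+j/n)-\frac1{n+j},\qquad \log(1+s)\le s-\frac{s^2}{2(1+s)}\quad(s\ge0),$$
we obtain
$$nE(\mathcal U_j-1-\log\mathcal U_j)\ge1+\frac{j(j-2)}{2(n+j)}. \tag{23}$$
Under the posterior distribution, $1+\nu\xi$ is distributed as $\mathcal U_{d+1}$ and $|\zeta|^2/(1+\nu\xi)\sim\chi^2_{d-1}$. Taking $j=d+1$ in (23) proves (11).

*Example 2.* The third and fourth derivatives of $\log(1+e^s)$ are bounded by one. By (6) and Hölder's inequality, $\|D^3V\|\le C_1n^{-1/2}$ everywhere, and the bounds involving $N$ in Condition R hold with
$$N(u)=C_1\max_j|z_j\cdot u| .$$
The usual bound for a maximum of normal variables gives $E\{N(Z)^2\}\le CC_1^3(d/n)\log(2n)$. Take this as $\omega^2$, with $C$ large enough that $\epsilon\ge C_1n^{-1/2}$.

*Example 3.* Put $\Sigma=(I+\nu x)^{-1}$, so that $\|\Sigma\|\le2$ for $\nu|x|\le1/2$. For $k=3,4$, the derivative $D^kV(x)[u_1,\ldots,u_k]$ is $(-1)^k\nu^{k-2}$ times a sum of $(k-1)!$ traces of the form $\operatorname{tr}(\Sigma u_1\cdots\Sigma u_k)$, one for each cyclic order. Bound two of the arguments in Frobenius norm and the rest in operator norm. This shows that $\|D^3V\|\le16\nu$ and that we may take $N(u)=16\nu\|u\|$.

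Here $Z$ is an orthogonal projection of a standard normal symmetric matrix, so $E\|Z\|^2\le Cq$ by Jensen's inequality. Take $\omega^2=Cq/n$. Since $d^{1/2}\le q$, we have $\epsilon\ge16\nu$ for large enough $C$. Then $2\nu\rho\le\delta/16$, so the ball in Condition R lies in the region $\nu|x|\le1/2$.

For the complete graph, $\sum_ie_i^2=\frac12(q+1)I$, so that $b=-\nu(q+1)I$. The posterior distribution of $n(I+\nu x)$ is standard Wishart with $n+q+1$ degrees of freedom. By the Bartlett decomposition, $W$ is distributed as
$$\chi^2_{q(q-1)/2}+\sum_{j=2}^{q+1}n(\mathcal U_j-1-\log\mathcal U_j),$$
with independent terms. Now (12) follows from (23), since $\sum_{j=2}^{q+1}j(j-2)=q(q-1)(2q+5)/6$.

## References

Baptista, R., Marzouk, Y. and Zahm, O. (2020). On the representation and learning of monotone triangular transport maps. arXiv:2009.10303.

Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction – a Bayesian argument. *Ann. Statist.*, **18**, 1070–1090.

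Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, **163**, 1–28.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, **10**, 1028–1052.

Chorin, A. J. and Tu, X. (2009). Implicit sampling for particle filters. *Proc. Natl. Acad. Sci. USA*, **106**, 17249–17254.

DiCiccio, T. J., Kuffner, T. A. and Young, G. A. (2015). Quantifying nuisance parameter effects via decompositions of asymptotic refinements for likelihood-based statistics. arXiv:1503.05900.

Fillmore, P. A. (1969). On similarity and the diagonal of a matrix. *Amer. Math. Monthly*, **76**, 167–169.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 45–60. Birkhäuser.

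Goodman, J., Lin, K. K. and Morzfeld, M. (2016). Small-noise analysis and symmetrization of implicit Monte Carlo samplers. *Comm. Pure Appl. Math.*, **69**, 1924–1951.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika*, **108**, 741–748.

Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.

Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Katsevich, Anya (2023). Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604.

Kharroubi, S. A. and Sweeting, T. J. (2010). Posterior simulation via the signed root log-likelihood ratio. *Bayesian Analysis*, **5**, 787–816.

Pierce, D. A. and Peters, D. (1992). Practical use of higher order asymptotics for multiparameter exponential families (with discussion). *J. R. Statist. Soc.*, B, **54**, 701–737.

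Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, **16**, 356–366.

Sweeting, T. J. (1995). A framework for Bayesian and likelihood approximations in statistics. *Biometrika*, **82**, 1–23.

Sweeting, T. J. (1996). Approximate Bayesian computation based on signed roots of log-density ratios (with discussion). In *Bayesian Statistics 5*, 427–444. Oxford University Press.

Tang, Y. and Reid, N. (2020). Modified likelihood root in high dimensions. *J. R. Statist. Soc.*, B, **82**, 1349–1369.
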